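# Minimax regret bounds for continuous-time Markov decision processes with arbitrary time-varying rates and infinite state spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic reinforcement learning in continuous-time Markov decision processes whose transition rates are unknown, bounded, measurable functions of time. No continuity in time is assumed. We show that square-root regret against the optimal policy is still attainable. With $S$ states, $A$ actions, horizon $H$ and $K$ episodes, the minimax regret for large $K$ is $\tilde\Theta(H\sqrt{SANK})$, where $N$ is the maximal jump rate times $H$. If the dynamics are driven by $E$ unknown rate functions, as in a queueing network, it is $\tilde\Theta(H\sqrt{ENK})$, even when the state space is infinite. The algorithm is a form of value iteration that is optimistic only on average over the episodes.

## 1 Introduction

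Continuous-time Markov decision processes (CTMDPs) are a standard model for queueing control, dynamic pricing and epidemics. In these applications the rates usually vary over the planning period, in a way that has to be learned. The state space is usually huge or infinite.

Gao and Zhou (2022) gave the first regret bound for episodic CTMDPs. Their model has finitely many states and rates that are constant in time. The agent chooses an action after each jump and keeps it until the next one. For jump rates in $[\lambda_{\min},\lambda_{\max}]$ and $N=\lceil\lambda_{\max}H\rceil$, their bound is
$$\tilde O\big(N^2(H+1/\lambda_{\min})(\sqrt S+N)\sqrt{SAK}\big).$$
They leave open both time-varying rates and large or infinite state spaces. On the first problem, their Remark 1 points out that the transition law at a given instant cannot be estimated without structural assumptions, because no jump is ever observed at exactly that instant.

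Existing tools suggest that time dependence should destroy the square-root rate. A grid of $T$ steps changes values by $O(HN^2/T)$. The minimax regret of a $T$-step tabular problem is of order $H\sqrt{SATK}$ (Domingues et al. 2021; Zhang et al. 2024; see also Zamir et al. 2026). Balancing the two gives $K^{2/3}$. Guo et al. (2026) prove a $K^{2/3}$ lower bound in a related model, where decisions occur at Poisson epochs and the reward is a Lipschitz function of the decision time.

This paper solves both problems under the decision protocol of Gao and Zhou. Theorem 1 allows arbitrary bounded measurable rates. Its leading term is $\tilde O(H\sqrt{SANK})$ for tabular models, and $\tilde O(H\sqrt{ENK})$ for any countable-state model with $E$ unknown rate functions. In the second case no term of the bound depends on the number of states or actions. Theorem 2 shows that both leading terms are optimal up to logarithms. The first is also smaller than the bound above, which was proved for constant rates.

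The proof has three main ingredients.

**(a) Integrated rates suffice.** An action stays in force for a random holding time, so its value depends on the rates only through integrals. These can be estimated at the parametric rate, as in survival analysis (Aalen and Johansen 1978).

**(b) Optimism on average.** An action started at time $\tau$ gives information about later times but not about earlier ones. An agent that arrives a little earlier in each episode would collect a large confidence bonus every time, so the usual pigeonhole bound fails. We instead *penalize* poorly sampled starting times and offer prizes at a few checkpoints. In a single episode the prizes need not cover the penalties. A halving argument shows that they do over the whole run.

**(c) Variance bounds with no union bound over states.** The optimal value of a state can fall quickly in time only if its best action has large variance. We turn this one-sided Hölder property into a Bernstein-type bound that holds at all states simultaneously (Lemmas 3 and 4).

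Several other steps adapt known ideas. Splitting the error into an optimal-value part and a remainder, and summing variances along an episode, follow Azar et al. (2017). Bonuses of order $1/n$ that need no variance estimate are used by Lee and Oh (2025), and uncertainty penalties are standard in offline learning (Jin et al. 2021). The obstacle in (b) is familiar from directed feedback graphs (Alon et al. 2017; Dann et al. 2020). To our knowledge, the checkpoint scheme and the bound in (c) are new.

Regret bounds that avoid the size of the state space are known for particular queues with constant rates (Anselmi et al. 2022; Weber et al. 2024) and for parametric families under stability conditions (Adler and Subramanian 2023). Those works concern long-run average reward.

Section 2 sets up the model, Section 3 gives the algorithm, and Section 4 states the results. Section 5 contains the proofs and Section 6 lists open questions.

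## 2 Episodic RL in a Nonhomogeneous CTMDP

A model has a countable state space of size $S\le\infty$, a finite action set of size $A$, an initial state $x_0$, a horizon $H$, and a finite set of $E$ *events*. Each state–action pair $z=(x,a)$ has a known set $\mathcal E(z)$ of enabled events, and every event is enabled at some pair.

While the system is at $z$ at time $\tau$, each $e\in\mathcal E(z)$ occurs at the unknown rate $q_\tau(e)$ and moves the system to the known state $f(z,e)$. The agent observes the events. It chooses an action at time $0$ and after each event, and holds that action until the next event.

Reward accrues at a known measurable rate $r_\tau(z)\in[0,1]$. We also allow a known terminal reward in $[0,H]$ that depends on the final state.

**Assumption 1.** The functions $\tau\mapsto q_\tau(e)\ge0$ are measurable. There is a known $\lambda_{\max}>0$ with $\sum_{e\in\mathcal E(z)}q_\tau(e)\le\lambda_{\max}$ for all $z$ and $\tau$.

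The agent plays $K$ episodes of the same model. Let $V^{\rm opt}$ be the supremum of the expected episode reward over all history-dependent policies that follow the protocol above. Define
$$\mathrm{Regret}(K)=KV^{\rm opt}-\mathbb E[\text{total reward in the }K\text{ episodes}].$$

### 2.1 Groups of events

Fix a partition of the events into $M$ *groups* such that each $\mathcal E(z)$ is a union of groups. Let $J(z)$ be the set of groups enabled at $z$. Let $\Gamma$ be the largest size of a group, and put $D=\max_x|\bigcup_aJ(x,a)|$. Two cases are of main interest.

* **Tabular models.** The events are the triples $(x,a,x')$, grouped by $(x,a)$. Then $M=SA$, $\Gamma\le S$ and $D=A$. This is the model of Gao and Zhou with arbitrary time dependence.
* **Networks.** Each event is its own group, so $M=E$, $\Gamma=1$ and $D\le E$. In a queueing network with unbounded buffers, the events are the arrival streams and the types of service completion. In dynamic pricing, they are the sales of each product at each price.

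### 2.2 Dynamic programming on a fine grid

Set
$$N=\lceil\lambda_{\max}H\rceil,\qquad \ell=\lceil\log_2(4EK^2N^2)\rceil,\qquad h=2^{-\ell},\qquad T=N/h.$$
Divide $[0,H]$ into $T$ equal *steps*, and divide the steps into $N$ *windows* of $1/h$ consecutive steps. Write $\bar t$ for the last step of the window containing $t$. The size of this grid will enter the regret only through $\ell$.

In the *grid model*, at most one event occurs in each step. If step $t$ begins at time $\tau_t$, an enabled event $e$ occurs in it with probability
$$p_t(e)=\int_{\text{step }t}\exp\big(-N(\tau-\tau_t)/H\big)\,q_\tau(e)\,d\tau .$$
Thus $\sum_{e\in\mathcal E(z)}p_t(e)\le h$. After an event, the new pair takes effect in step $t+1$.

All rewards in the grid model are divided by $2H$. From now on $r_t(z)\le1/(2T)$ is the normalized reward of step $t$, and the total reward lies in $[0,1]$. The optimal values satisfy $V^*_t(x)=\max_aQ^*_t(x,a)$ and
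$$Q^*_t(z)=r_t(z)+Q^*_{t+1}(z)+\sum_{e\in\mathcal E(z)}p_t(e)g^*_t(z,e),\qquad g^*_t(z,e)=V^*_{t+1}(f(z,e))-Q^*_{t+1}(z).\tag{1}$$
At step $T+1$ both $V^*$ and $Q^*$ equal the terminal reward.

An algorithm for the grid model is run on the CTMDP by applying each chosen action immediately after the event. Its behavior after two events in one step may be arbitrary.

## 3 The Checkpoint Value Iteration Algorithm

Let $C_1$ be a sufficiently large absolute constant, and set
$$d=\min\{\Gamma,\,1+\ln(SA)\},\qquad \eta=\min\{1,\ \ell^4\sqrt{dMN/K}\},\qquad N'=3N+\ell,$$
$$B=24\Gamma D\ell,\qquad c=C_1(d\ell^3/\eta+BN'),\qquad \theta=C_1B\ell N'D.$$
Let $n_1$ be the least power of two with $n_1\ge32N'Dc$. The set of *levels* is $\mathcal L=\{2^in_1:0\le i<\ell\}$.

**Estimates.** Let $n_k(j,t)$ be the number of episodes before $k$ in which group $j$ was enabled at step $t$. Put
$$m_k(j,t)=\min_{t\le s\le\bar t}n_k(j,s).$$
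This count is nondecreasing in $k$, and it is nondecreasing in $t$ within a window.

For $n=1,2,4,\dots$, the steps of a window with $n\le m_k(j,t)<2n$ form an interval, called the *piece of count $n$*. The steps with $m_k(j,t)=0$ form the piece of count $0$. Each group has at most $\ell$ pieces in a window. The *tail* of a piece of count $n\ge1$ consists of its last $\lfloor B/(nh)\rfloor$ steps, or the whole piece if it is shorter. A piece of count $0$ is its own tail.

Let $p^{(n)}_t(e)$ be the frequency of $e$ at step $t$ in the first $n$ episodes in which its group was enabled at that step. On a piece of count $n$, set $\hat p_t(e)=p_t^{(n)}(e)$ outside the tail and $\hat p_t(e)=0$ on the tail.

**Checkpoints.** The episodes are divided into *phases*. The first begins with episode $1$, and a phase that begins with episode $k_0$ has $\lceil k_0/(2\ell)\rceil$ episodes.

At the start of a phase, consider each group $j$, window and level $n$. Let $F$ be the last step of the window with $m_{k_0}(j,F)<n$. The checkpoints for this triple during the phase are the steps $F+1-2^i$, $i\ge0$, that lie in the window. If $F$ does not exist, there are none.

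**Bonus, penalty and prize.** These are, respectively,
$$b_k(j,t)=\min\Big\{3,\ \theta\sum_{s=t}^{\bar t}\frac{h}{1+m_k(j,s)}\Big\},\qquad \psi_k(j,t)=\sum_{n\in\mathcal L}\frac cn\,\mathbf 1\{m_k(j,t)<n\},$$
$$\chi_k(j,t)=\sum_{n\in\mathcal L}\frac cn\,\mathbf 1\{\text{some level-}n\text{ checkpoint }s\in[t,\bar t]\text{ of group }j\text{ has }m_k(j,s)<n\}.$$
All three are nonincreasing in $t$ within a window, and
$$0\le\chi_k(j,t)\le\psi_k(j,t)\le\frac{2c}{n_1}\le\frac1{16N'D}.\tag{2}$$
We write $b_k(z,t)$, $\psi_k(z,t)$ and $\chi_k(z,t)$ for their sums over $j\in J(z)$.

> **Algorithm 1.** For $k=1,\dots,K$:
>
> 1. If a phase begins, place its checkpoints. Compute $\hat p$, $b_k$, $\psi_k$ and $\chi_k$.
> 2. Set $Q^k_{T+1}$ and $V^k_{T+1}$ equal to the terminal reward. For $t=T,\dots,1$ and each $z$, let $W=\tilde Q^k_{t+1}(z)$ if $t<\bar t$, and $W=Q^k_{t+1}(z)$ if $t=\bar t$. Compute
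> $$\tilde Q^k_t(z)=r_t(z)+W+\sum_{e\in\mathcal E(z)}\hat p_t(e)\big(V^k_{t+1}(f(z,e))-W\big),$$
> $$Q^k_t(z)=\mathrm{clip}_{[0,2]}\big(\tilde Q^k_t(z)+b_k(z,t)+16\chi_k(z,t)-\psi_k(z,t)\big),\qquad V^k_t(x)=\max_aQ^k_t(x,a).$$
> 3. Play the policy $\pi_k$ that is greedy with respect to $Q^k$.

For tabular models the number of arithmetic operations is polynomial in $S$, $A$, $N$ and $K$. For infinite models only finitely many states are reachable on the grid, so the algorithm is still finite, but we make no claim of efficiency.

## 4 Main Results

Throughout, $C$ denotes an absolute constant that may change from line to line.

**Theorem 1.** Under Assumption 1, for every $K\ge1$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)\le CH\Big(\ell^4\sqrt{dMNK}+\ell^6D^2\Gamma MN^2\Big).$$

The two groupings of Section 2.1 give the following bounds.

**Corollary 1.**

(i) For tabular models, $\mathrm{Regret}(K)=\tilde O\big(H\sqrt{SANK}+HS^2A^3N^2\big)$.

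(ii) For every countable state space and finite action set,
$$\mathrm{Regret}(K)\le CH\big(\ell^4\sqrt{ENK}+\ell^6E^3N^2\big).$$

The leading terms cannot be improved beyond logarithmic factors.

**Theorem 2.** There is an absolute constant $c_0>0$ with the following property. Let $\lambda_{\max}H\ge1$.

(i) If $S\ge5$, $A\ge2$ and $K\ge SAN$, every algorithm has $\mathrm{Regret}(K)\ge c_0H\sqrt{SANK}$ on some tabular model satisfying Assumption 1.

(ii) If $E\ge4$ and $K\ge3EN$, every algorithm has $\mathrm{Regret}(K)\ge c_0H\sqrt{ENK}$ on some model with at most $E$ events satisfying Assumption 1.

The two theorems determine the minimax regret up to logarithms once $K$ exceeds a polynomial in the other parameters. We do not claim that the additive term is optimal. The lower bound uses time-varying rates, so it does not apply to the subclass with constant rates.

**Remark 1.** It is essential that actions are held between events. If the optimal policy may change its action at any instant, no algorithm has sublinear worst-case regret.

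To see this, take $H=\lambda_{\max}=1$ and two actions. Divide $[0,1]$ into $G$ equal cells, each with an independent, uniformly random correct action. The initial state is left at rate $1$. The process is absorbed in a state with reward rate $1$ if the action in force is correct, and otherwise in a state with no reward. There are no other rewards, so the optimal value is $\exp(-1)$. A learner's jump falls in a cell containing an earlier jump with probability at most $K/G$, and in any other cell it succeeds with probability $1/2$. Its average regret is therefore at least $K(\exp(-1)/2-K/G)$, which exceeds $K/6$ for large $G$.

## 5 Proofs

### 5.1 Preliminary lemmas

We first pass to the grid model.

**Lemma 1.** If an algorithm has regret $\mathcal R$ in the grid model, its regret in the CTMDP is at most $2H(\mathcal R+1)$.

*Proof.* Generate the CTMDP from a Poisson process of proposals with rate $N/H$. A proposal at time $\tau$ becomes the enabled event $e$ with probability $Hq_\tau(e)/N$. The grid model results from keeping only the first proposal in each step and postponing its effect to the end of that step. Exact event times carry no further information about the future of the grid model, so revealing them does not change its optimal value.

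An episode contains a step with two proposals with probability at most $Th^2/2=Nh/2$. Otherwise the two models have the same events, and their normalized rewards differ by at most $1/(2T)$ per proposal. The normalized optimal values therefore differ by at most $Nh$.

Applying the same coupling to all $K$ episodes shows that the algorithm's expected total normalized rewards differ by at most $K^2Nh$. Finally, $KNh+K^2Nh\le1$. ∎

We work in the grid model until Section 5.3. We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded in absolute value by $\beta$ and with total variance $V$, exceeds $\sqrt{2Vx}+2\beta x/3$ in absolute value with probability at most $2\exp(-x)$.

**Lemma 2.** There is an event $\mathcal G$ of probability at least $1-1/K$ on which the following hold. Let $I$ be any interval inside a window and $n\le K$ any power of two for which the frequencies below have been observed. For every event $e$,
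$$\Big|\sum_{s\in I}\big(p^{(n)}_s(e)-p_s(e)\big)\Big|\le\sqrt{\frac{6\ell}n\sum_{s\in I}p_s(e)}+\frac{6\ell}n.\tag{3}$$
If $d<\Gamma$, then also, for every $z$ and $j\in J(z)$,
$$\Big|\sum_{s\in I}\sum_{e\in j}\big(p^{(n)}_s(e)-p_s(e)\big)g^*_s(z,e)\Big|\le\sqrt{\frac{6d\ell}n\sum_{s\in I}\sum_{e\in j}p_s(e)g^*_s(z,e)^2}+\frac{6d\ell}n.\tag{4}$$

*Proof.* Fix a group $j$. Whenever it is enabled at step $s$, its outcome is either some $e\in j$ or no event of $j$. The conditional law of this outcome given the past depends only on $s$. We may therefore draw in advance an independent outcome for each $(s,i)$ and use it the $i$th time that $j$ is enabled at $s$. Events of other groups are then drawn from their conditional law.

For this table, (3) and (4) concern sums of independent variables. Apply Bernstein's inequality with $x=3\ell$ for (3), and with $x=3\ell+\ln(SA)\le3d\ell$ for (4). There are at most $N4^\ell\ell$ pairs $(I,n)$. By a union bound, each of the two families fails with probability at most $2EN4^\ell\ell\exp(-3\ell)\le1/(2K)$. ∎

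The next lemma is deterministic. It extends (3) from intervals to weighted sums. For a sequence $g$ on an interval, put $\|g\|=\max_s|g_s|+\sum_s|g_{s+1}-g_s|$.

**Lemma 3.** On an interval of at most $1/h$ steps, let $\mu$ be a nonnegative measure of mass at most $1$ and let $\nu$ be a signed measure. Suppose that $\alpha\ge h$ and that $|\nu(I)|\le\sqrt{\alpha\mu(I)}+\alpha$ for every subinterval $I$.

(i) Every sequence $g$ satisfies
$$\Big|\sum_sg_s\nu_s\Big|\le\sqrt{\alpha\|g\|\sum_s|g_s|\mu_s}+\alpha\|g\|.$$

(ii) Suppose that $|g|\le1$ and $\|g\|\le5$. Suppose also that there are $\rho_s\ge h$ with $(g_s-g_{s'})_+^2\le\rho_sh(s'-s)$ for all $s<s'$. Then
$$\Big|\sum_sg_s\nu_s\Big|\le C\ell\Big(\sqrt{\alpha\sum_s(g_s^2+\rho_s)\mu_s}+\alpha\Big).$$

*Proof.* For $y>0$, let $\mathcal I_g(y)$ consist of the maximal intervals on which $g>y$ and those on which $g<-y$. Counting left endpoints gives $\int_0^\infty|\mathcal I_g(y)|\,dy\le\|g\|$. Writing $g$ as an integral of its level sets, we obtain
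$$\Big|\sum_sg_s\nu_s\Big|\le\sqrt\alpha\,\Theta(g)+\alpha\|g\|,\qquad \Theta(g):=\int_0^\infty\sum_{I\in\mathcal I_g(y)}\sqrt{\mu(I)}\,dy.\tag{5}$$
Part (i) follows by the Cauchy–Schwarz inequality.

For (ii), write $g=\underline g+G$ with $\underline g_s=\min_{s'\ge s}g_{s'}$. Then $\underline g$ is nondecreasing, $\|\underline g\|\le3$, $\|G\|\le8$ and $0\le G_s\le\min\{2,\sqrt{\rho_s}\}$. We apply (5) to each part.

The level sets of $\underline g$ are intervals. Split the integral at $y=\sqrt h$ and use Cauchy–Schwarz with weights $y$ and $1/y$ on $[\sqrt h,1]$. This gives
$$\Theta(\underline g)\le2\int_0^1\sqrt{\mu(|\underline g|>y)}\,dy\le2\sqrt h+C\Big(\ell\sum_s\underline g_s^2\mu_s\Big)^{1/2}.$$
Since $\underline g_s^2\le2g_s^2+2\rho_s$ and $h\le\alpha$, this part satisfies the required bound.

For $I\in\mathcal I_G(y)$, put $w(I)=h|I|$ and $\Phi(I,y)=\sum_{s\in I}(G_s-y)\mu_s$. By Cauchy–Schwarz, $\Theta(G)^2\le\Theta_1\Theta_2$, where
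$$\Theta_1=\int_0^\infty\sum_{I\in\mathcal I_G(y)}\frac{\Phi(I,y)+h\alpha}{w(I)}\,dy,\qquad \Theta_2=\int_0^\infty\sum_{I\in\mathcal I_G(y)}\frac{w(I)\mu(I)}{\Phi(I,y)+h\alpha}\,dy.$$

The sequence $G$ vanishes at the last step. Hence each $I$ is followed by a step $s'$ with $G_{s'}\le y$. Also, $G_s>0$ implies $\underline g_s=\underline g_{s+1}$, so $\underline g$ is constant on $I\cup\{s'\}$. For $s\in I$ it follows that
$$G_s-y\le g_s-g_{s'}\le\sqrt{\rho_sw(I)}.$$
Substituting $\xi=G_s-y$, and using $w(I)\ge\max\{h,\xi^2/\rho_s\}$ and $\rho_s\ge h$, we get
$$\Theta_1\le\sum_s\mu_s\int_0^2\min\{\xi/h,\ \rho_s/\xi\}\,d\xi+8\alpha\le C\ell\sum_s\rho_s\mu_s+8\alpha.$$

For $y<G_s$, let $I_s(y)$ be the interval of $\mathcal I_G(y)$ that contains $s$. The function $y\mapsto\Phi(I_s(y),y)$ takes values in $[0,2]$. It is piecewise linear with slope $-\mu(I_s(y))$, and its jumps are downward. Therefore
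$$\Theta_2=h\sum_s\int_0^{G_s}\frac{\mu(I_s(y))}{\Phi(I_s(y),y)+h\alpha}\,dy\le\ln\Big(1+\frac2{h\alpha}\Big)\le C\ell.$$
Inserting these bounds in (5) proves (ii). ∎

**Segments.** We cut each episode at its events and at the ends of windows. The *segment* with *start* $\omega=(z,t)$ runs from step $t$ to the first event or to step $\bar t$, whichever comes first. It ends at a *decision point* $u$. This is $(f(z,e),s+1)$ if $e$ occurs in step $s$, and $(z,\bar t+1)$ if no event occurs.

At $u=(x,s)$ the available starts are $((x,a),s)$ for all $a$. At $u=(z,s)$ the only available start is $(z,s)$. Decision points at step $T+1$ are terminal. We regard $Q^*$ and $Q^k$ as functions of starts, and $V^*(u)$ and $V^k(u)$ as their maxima over the starts available at $u$.

Let $P\varphi(\omega)$ be the expectation of $\varphi$ at the end of the segment with start $\omega$. We will often use the bound
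$$\mathbb P(\text{the segment contains no event}\mid\omega)\ge(1-h)^{1/h}\ge1/4.\tag{6}$$

Define $\mathrm{gap}(u,\omega)=V^*(u)-Q^*(\omega)$ and
$$\sigma^2(z,t)=\sum_{s=t}^{\bar t}\sum_{e\in\mathcal E(z)}p_s(e)g^*_s(z,e)^2,\qquad \kappa(u)=\min_\omega\{\mathrm{gap}(u,\omega)+\sigma^2(\omega)\}.$$
The minimum is over available starts, and $\kappa=0$ at terminal points. Put $v=\sigma^2+P\kappa+N^{-2}$. The successive starts in an episode are denoted by $\omega_1,\omega_2,\dots$.

**Lemma 4.**

(i) Under any policy, $\mathbb E\sum_iv(\omega_i)\le C$, and the episode has more than $N'$ segments with probability at most $1/K$.

(ii) Fix $\omega=(z,t)$. For each $e\in\mathcal E(z)$, the sequence $s\mapsto g^*_s(z,e)$ on $[t,\bar t]$ satisfies the hypotheses of Lemma 3(ii) with
$$\rho_s(e)=12\big(\kappa(f(z,e),s+1)+\sigma^2(\omega)+N^{-2}\big).$$
Moreover, $\sum_{s=t}^{\bar t}\sum_{e\in\mathcal E(z)}p_s(e)\big(g^*_s(z,e)^2+\rho_s(e)\big)\le48v(\omega)$.

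*Proof.* (i) The number of segments is at most $N$ plus the number of events. The latter is stochastically dominated by a binomial variable $X$ with mean $N$. We have $\mathbb E\exp(X)\le\exp(2N)$, so $\mathbb P(X>2N+\ell)\le\exp(-\ell)\le1/K$.

The expected sum of the gaps is the suboptimality of the policy, so it is at most $1$. Let $z_t$ be the pair in step $t$ and put $Z_t=\sum_{s<t}r_s(z_s)+Q^*_t(z_t)$. Let $Y_{t+1}$ be $Z_{t+1}$ plus the gap of any action chosen at the end of step $t$. Both variables lie in $[0,1]$.

By (1), $Y_{t+1}$ has conditional mean $Z_t$ and conditional variance at least $(1-h)\sum_ep_t(e)g^*_t(z_t,e)^2$. Since $Y_{t+1}^2-Z_{t+1}^2$ is at most twice the gap, telescoping shows that these variances have expected sum at most $3$. By (6), $\mathbb E\sum_i\sigma^2(\omega_i)\le24$.

At each decision point, $\kappa$ is at most the gap plus $\sigma^2$ of the start actually chosen. Hence $\mathbb E\sum_iP\kappa(\omega_i)\le25$. The expected number of segments is at most $2N$, and (i) follows.

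(ii) By (1), $Q^*$ and $V^*$ change by at most $2h$ per step. This gives $\|g^*\|\le5$. Clearly $|g^*|\le1$ and $\rho_s(e)\ge h$.

Let $t\le s<s'\le\bar t$ and $w=h(s'-s)$. By (1) and Cauchy–Schwarz, every pair $z'$ satisfies
$$|Q^*_{s+1}(z')-Q^*_{s'+1}(z')|\le w/N+\sqrt{w\,\sigma^2(z',s+1)}.\tag{7}$$
Put $x'=f(z,e)$ and $u=(x',s+1)$, and let $\omega'$ attain $\kappa(u)$. Using the action of $\omega'$ also at step $s'+1$ gives
$$V^*_{s+1}(x')-V^*_{s'+1}(x')\le\min\Big\{2w,\ \mathrm{gap}(u,\omega')+w/N+\sqrt{w\sigma^2(\omega')}\Big\}.$$
For nonnegative numbers, $\min\{a_1,a_2+a_3\}^2\le2a_1a_2+2a_3^2$. The square of the right side is thus at most $4w(\kappa(u)+N^{-2})$. Together with (7) for $z'=z$, this yields $(g^*_s-g^*_{s'})_+^2\le w\rho_s(e)$.

The last claim follows from $\sum_{s,e}p_s(e)\le1$ and from $\sum_{s,e}p_s(e)\kappa(f(z,e),s+1)\le4P\kappa(\omega)$, which holds by (6). ∎

We now bound the estimation error on one segment. Put $\Delta_k=V^k-V^*$ and $\gamma=1/(2N')$.

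**Lemma 5.** On $\mathcal G$, for every $k$ and every start $\omega$,
$$\big|\tilde Q^k(\omega)-Q^*(\omega)-P\Delta_k(\omega)\big|\le\gamma P|\Delta_k|(\omega)+48\eta v(\omega)+b_k(\omega)+\psi_k(\omega).$$

*Proof.* We drop the index $k$. The constants $C$ in this proof do not depend on $C_1$.

*Step 1. Variation of the computed values.* By (3), the empirical mass of an event on an interval is at most twice its true mass plus $12\ell/n$. If $\hat p$ is nonzero on a piece $I$ of count $n$, then $B/n<h|I|\le1$. This has two consequences:

* for all $z$ and $s$, $\sum_{e\in\mathcal E(z)}\hat p_s(e)\le2h+12D\Gamma\ell/B\le1$;
* the total $\hat p$-mass of a group is at most $3h|I|$ on a piece $I$, and hence at most $3$ on a window.

The first gives $0\le\tilde Q\le3$. Thus, within a window, $|\tilde Q_s(z)-\tilde Q_{s+1}(z)|\le h+3\sum_{e\in\mathcal E(z)}\hat p_s(e)$. The actions at a state involve at most $D$ groups, and for each group $b$, $\psi$ and $\chi$ are monotone and bounded. Therefore, for every state $x'$, the sequence $s\mapsto V_{s+1}(x')$ has norm $\|\cdot\|$ at most $CD$ on each window.

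*Step 2. Reduction to partial sums.* Let $\omega=(z,t)$. Put $\bar\Delta_s=P\Delta(z,s)$ for $t\le s\le\bar t$, and $\bar\Delta_{\bar t+1}=\Delta(z,\bar t+1)$. The sequence $Q^*_s(z)+\bar\Delta_s$ lies in $[0,3]$. It satisfies the recursion of $\tilde Q_s(z)$ with $p$ in place of $\hat p$, and with the same end value. Subtracting the two recursions gives
$$\tilde Q(\omega)-Q^*(\omega)-P\Delta(\omega)=\sum_{s=t}^{\bar t}\Big[\prod_{i=t}^{s-1}\Big(1-\sum_{e\in\mathcal E(z)}\hat p_i(e)\Big)\Big]\varepsilon_s,$$
where
$$\varepsilon_s=\sum_{e\in\mathcal E(z)}\big(\hat p_s(e)-p_s(e)\big)\big(g^*_s(z,e)+g'_s(e)\big),\qquad g'_s(e)=\Delta(f(z,e),s+1)-\bar\Delta_{s+1}.$$
The bracketed weights are nonincreasing and lie in $[0,1]$. By summation by parts, it suffices to bound $|\sum_{s=t}^{t'}\varepsilon_s|$ for each $t'\le\bar t$.

The sequence $\bar\Delta_s$ changes by at most $4h$ per step. With Step 1, this gives $|g'|\le4$ and $\|g'(e)\|\le CD$. By (6), both $|\bar\Delta_{s+1}|$ and $\sum_{s,e}p_s(e)|\Delta(f(z,e),s+1)|$ are at most $4P|\Delta|(\omega)$. Hence
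$$\sum_{s=t}^{\bar t}\sum_{e\in\mathcal E(z)}p_s(e)|g'_s(e)|\le8P|\Delta|(\omega).\tag{8}$$

The left side of the lemma is at most $3$, so we may assume $b(j,t)<3$ for all $j\in J(z)$. We split the partial sum by groups $j$ and by the pieces of $j$ that meet $[t,t']$. Outside the tail of a piece of count $n$, Lemma 3 applies to each event with $\alpha=6\ell/n$, by (3).

*Step 3. Pieces of count $n<n_1$.* Let $I$ be such a piece and put $w=h|I\cap[t,\bar t]|$. If $n=0$ or $w\le B/n$, all the steps involved lie in the tail, and they contribute at most $Cw$. Otherwise the tail contributes at most $CB/n$. The remaining steps contribute at most $C(\sqrt{Bw/n}+B/n)$, by Lemma 3(i) summed over $e\in j$. In every case the contribution is at most $C\sqrt{Bw/\max\{n,1\}}$.

By Cauchy–Schwarz, these pieces together contribute at most
$$C\Big(B\ell\sum_{s=t}^{\bar t}\frac h{1+m(j,s)}\Big)^{1/2}\le\frac1{128N'D}+b(j,t),$$
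provided $C_1$ is large. If such a piece exists, then $m(j,t)<n_1$, so $\psi(j,t)\ge c/n_1\ge1/(64N'D)$. Their contribution is therefore at most $b(j,t)+\psi(j,t)/2$.

*Step 4. Pieces of count $n\ge n_1$.* The tail contributes at most $CB/n$. In the next two displays, the sums run over $e\in j$ and over the remaining steps of the piece in $[t,t']$. By Lemma 3(i), the terms with $g'$ contribute at most
$$\frac\gamma8\sum p_s(e)|g'_s(e)|+\frac{CB}{\gamma n}.$$
For the terms with $g^*$, use (4) if $d<\Gamma$. If $d=\Gamma$, use Lemmas 3(ii) and 4(ii) for each $e\in j$. In both cases they contribute at most
$$\eta\sum p_s(e)\big(g^*_s(z,e)^2+\rho_s(e)\big)+\frac{Cd\ell^3}{\eta n}.$$

The counts of these pieces are distinct, and each satisfies $2n\in\mathcal L$ and $m(j,t)<2n$. Hence $\sum1/n\le2\psi(j,t)/c$. For large $C_1$, all the terms proportional to $1/n$ add up to at most $\psi(j,t)/2$.

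Summing over $j\in J(z)$ and applying (8) and Lemma 4(ii) completes the proof. ∎

In the next lemma, $\mathbb E^\pi$ averages over a fresh episode of the policy $\pi$, with the algorithm's data held fixed. Let $\pi^*$ be a fixed optimal policy of the grid model, and let $R_k$ be the suboptimality of $\pi_k$.

**Lemma 6.** On $\mathcal G$, for every $k$,
$$\frac{R_k}2\le C\Big(\eta+\frac1K\Big)+\mathbb E^{\pi_k}\sum_i(4b_k+32\chi_k)(\omega_i)+\mathbb E^{\pi^*}\sum_{i\le N'}(4\psi_k-8\chi_k)(\omega_i).$$

*Proof.* We drop the index $k$ from $\Delta$, $b$, $\psi$ and $\chi$. Note that the maps $x\mapsto x\pm\gamma|x|$ are nondecreasing.

*Upper bound on $\Delta$.* Let $R=V^*-V^{\pi_k}$. Starting from $u$ under $\pi_k$, let $U_i(u)$ be the expected sum of $2b+16\chi+48\eta v$ over the first $i$ segments, plus twice the probability that there are more than $i$ segments. We claim that
$$\Delta\le(1+\gamma)^iU_i-(1-\gamma)^iR.\tag{9}$$
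At terminal points all terms vanish. The case $i=0$ holds because $V^k\le2$.

Suppose that (9) holds for $i-1$, and let $\omega$ be the start that $\pi_k$ chooses at $u$. If $Q^k(\omega)=0$, then $\Delta(u)=-V^*(u)\le-R(u)$, and (9) holds. Otherwise $Q^k(\omega)$ is at most its unclipped value. The penalty then cancels the term $\psi$ in Lemma 5, leaving
$$\Delta(u)\le-\mathrm{gap}(u,\omega)+P(\Delta+\gamma|\Delta|)(\omega)+(2b+16\chi+48\eta v)(\omega).$$
By monotonicity, $\Delta+\gamma|\Delta|\le(1+\gamma)^iU_{i-1}-(1-\gamma)^iR$. Since $R(u)=\mathrm{gap}(u,\omega)+PR(\omega)$, (9) follows.

*Lower bound on $\Delta$.* Starting from $u$ under $\pi^*$, let $X_i(u)$ be the expected sum of $16\chi$ over the first $i$ segments. Let $L_i(u)$ be the corresponding sum of $2\psi+48\eta v$, plus the probability that there are more than $i$ segments. By (2), $X_i\le1$ for $i\le N'$. We claim that for these $i$,
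$$\Delta\ge(1-\gamma)^iX_i-(1+\gamma)^iL_i.\tag{10}$$
The case $i=0$ holds because $\Delta\ge-1$.

For the induction step, let $\omega$ be the start that $\pi^*$ chooses at $u$. If $Q^k(\omega)=2$, then $\Delta(u)\ge1\ge X_i(u)$. Otherwise $Q^k(\omega)$ is at least its unclipped value. Now the bonus cancels the term $b$ in Lemma 5, leaving
$$\Delta(u)\ge P(\Delta-\gamma|\Delta|)(\omega)+(16\chi-2\psi-48\eta v)(\omega).$$
Monotonicity again gives (10).

Finally, compare (9) and (10) at the initial point with $i=N'$. Since $(1+\gamma)^{N'}\le2$ and $(1-\gamma)^{N'}\ge1/2$, we get $R_k/2\le2U_{N'}+2L_{N'}-X_{N'}/2$. Lemma 4(i) completes the proof. ∎

### 5.2 Proof of Theorem 1

The last term in Lemma 6 can be positive in a given episode. The first proposition shows that its sum over the episodes is never positive. The second bounds the bonuses and prizes that the algorithm collects. Both are proved in Section 5.2.1.

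**Proposition 1.** On every run, for every group $j$ and step $t$,
$$\sum_{k=1}^K\chi_k(j,t)\ge\frac12\sum_{k=1}^K\psi_k(j,t).$$

**Proposition 2.**
$$\mathbb E\sum_{k=1}^K\mathbb E^{\pi_k}\sum_ib_k(\omega_i)\le C\theta MN\ell,\qquad \mathbb E\sum_{k=1}^K\mathbb E^{\pi_k}\sum_i\chi_k(\omega_i)\le CcMN\ell^4.$$

*Proof of Theorem 1.* If $\eta=1$, the claim follows from $\mathrm{Regret}(K)\le2HK$. Otherwise, sum Lemma 6 over $k$. The law of an episode under $\pi^*$ does not depend on $k$, so Proposition 1 gives
$$\sum_k\mathbb E^{\pi^*}\sum_{i\le N'}(4\psi_k-8\chi_k)(\omega_i)=\mathbb E^{\pi^*}\sum_{i\le N'}\sum_k(4\psi_k-8\chi_k)(\omega_i)\le0.$$
The complement of $\mathcal G$ contributes at most $1$ to the expected regret. By Proposition 2,
$$\mathbb E\sum_kR_k\le C\big(1+\eta K+cMN\ell^4+\theta MN\ell\big).$$
Since $N'\le4N\ell$, we have $c\le C(d\ell^3/\eta+\Gamma DN\ell^2)$ and $\theta\le C\Gamma D^2N\ell^3$. Substituting the value of $\eta$ and applying Lemma 1 proves the theorem. ∎

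#### 5.2.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Fix a level $n$. The episodes with $m_k(j,t)<n$ form an initial interval $1,\dots,k^*$. Call such an episode *covered* if the level-$n$ indicator in $\chi_k(j,t)$ equals one. It suffices to show that at most $k^*/2$ of these episodes are uncovered.

For $k\le k^*$, let $F_k\ge t$ be the last step of the window with $m_k(j,F_k)<n$. The distance $\delta_k=F_k+1-t$ is nonincreasing in $k$ and lies in $[1,2^\ell]$.

Consider a phase beginning at $k_0\le k^*$, and choose $i$ with $2^i\le\delta_{k_0}<2^{i+1}$. Then $s=F_{k_0}+1-2^i$ is a checkpoint, and $s\ge t$. If an episode $k\le k^*$ of this phase is uncovered, then $m_k(j,s)\ge n$. Hence $F_k<s$, and
$$\delta_k\le\delta_{k_0}-2^i<\delta_{k_0}/2.$$
So at most $\ell$ phases contain an uncovered episode.

The first episode of a phase is always covered, because $F_{k_0}$ is a checkpoint. The phase has fewer than $k_0/(2\ell)\le k^*/(2\ell)$ further episodes. Thus at most $k^*/2$ episodes are uncovered. ∎

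*Proof of Proposition 2.* Call a segment *complete* if it contains no event. Bonuses and prizes depend only on the start of a segment. By (6), their expected sum over all segments is at most four times their expected sum over complete segments.

An episode has at most one complete segment in each window. If that segment has start $(z,t)$, then
$$m_{k+1}(j,s)=m_k(j,s)+1\qquad\text{for all }j\in J(z)\text{ and }s\in[t,\bar t].\tag{11}$$

For fixed $(j,s)$, it follows that the terms $\theta h/(1+m_k(j,s))$ collected on complete segments sum to at most $\theta h(1+\ln K)$. There are $MN/h$ pairs $(j,s)$, which gives the first bound.

Also by (11), a checkpoint of level $n$ yields its prize $c/n$ on at most $n$ complete segments. There are at most $C\ell^2$ phases. Each has at most $\ell+1$ checkpoints for every one of the $MN\ell$ triples of group, window and level. This gives the second bound. ∎

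### 5.3 Proof of Theorem 2

The construction uses waiting states, as in Domingues et al. (2021), together with the usual change-of-measure argument for bandits. We work directly in continuous time.

*Step 1. The instances.* Let $S_0=\lfloor(S-3)/2\rfloor$. There is an initial state, an absorbing good state, an absorbing bad state, and two states for each of $S_0$ *contexts*. The reward rate is $1$ in the good state, $0$ in the bad state and $1/2$ elsewhere. There is no terminal reward. Every nonabsorbing state is left at rate $\lambda_{\max}$.

The initial state leads to a uniformly random context. Within a context, the action *wait* alternates between the two states. Each of the other $A-1$ actions leads to absorption.

Place $\lfloor\lambda_{\max}H\rfloor$ disjoint time slots of length $1/(4\lambda_{\max})$ in $[0,H/4]$. An *arm* is a slot together with an action other than wait. There are $A_0=(A-1)\lfloor\lambda_{\max}H\rfloor$ arms, and $SAN/24\le S_0A_0\le SAN$.

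Independently for each context $y$, draw a uniform special arm and a uniform sign $\xi_y$. A *hit* in $y$ is an absorption from $y$ during the special slot and under the special action. Absorption leads to the good state with probability $1/2+\xi_y\epsilon$ on a hit, and with probability $1/2$ otherwise. Here $\epsilon\le1/4$ is chosen below.

*Step 2. The regret.* Let $G_y$ be the sum of $1-\tau/H$ over the times $\tau$ of the learner's hits in $y$. The learner's expected total reward is $KH/2+\epsilon H\sum_y\xi_y\mathbb EG_y$.

Consider the policy that waits, except that in a context with $\xi_y=1$ it plays the special action at a decision falling in the special slot. It scores a hit whenever the jump clock rings twice in that slot. This has probability $1-\frac54\exp(-1/4)>1/40$, and each such hit gains at least $3\epsilon H/4$. Hence
$$\mathrm{Regret}(K)\ge\epsilon H\sum_y\Big(\frac{K}{60S_0}\mathbf 1\{\xi_y=1\}-\xi_y\mathbb EG_y\Big).\tag{12}$$

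*Step 3. Change of measure.* Fix $y$ and the parameters of the other contexts. Draw the contexts of all episodes in advance and condition on them. Let $K_y$ of them equal $y$.

For a given arm, write $\mathbb E_\pm$ for expectation under the two signs. Write $\mathbb E_0$ for expectation in the model where every absorption from $y$ is fair. By the chain rule, the relative entropy of the fair model with respect to either alternative is at most $4\epsilon^2\,\mathbb E_0[\text{number of hits in }y]$. Averaged over the arms, this is at most $4\epsilon^2K_y/A_0$.

Since $0\le G_y\le K_y$, Pinsker's and Jensen's inequalities bound the average over arms of $(\mathbb E_+G_y-\mathbb E_-G_y)/2$ by $\epsilon K_y\sqrt{2K_y/A_0}$. As $K\ge S_0$, we have $\mathbb EK_y^2\le2(K/S_0)^2$. After the conditioning is removed, the average of $\xi_y\mathbb EG_y$ is therefore at most $3\epsilon(K/S_0)\sqrt{K/(S_0A_0)}$.

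*Step 4. Choice of $\epsilon$.* Averaging (12) over the instances gives regret at least
$$\epsilon HK\Big(\frac1{120}-3\epsilon\sqrt{\frac K{S_0A_0}}\Big).$$
Taking $\epsilon=\frac1{720}\sqrt{S_0A_0/K}$ proves (i).

When $S=5$, the instances can be written with $2A$ events: the initial jump, the waiting jump, and two outcomes for each other action. Taking $A=\lfloor E/2\rfloor$ proves (ii). ∎

## 6 Conclusions

When actions are held between events, neither rough time dependence nor an infinite state space prevents square-root regret. Up to logarithms and for large $K$, the minimax regret is $H\sqrt{SANK}$ for tabular models and $H\sqrt{ENK}$ for models with $E$ unknown rate functions.

Three questions remain open. The first is the true size of the additive term in Theorem 1. The second is whether knowledge of $\lambda_{\max}$ can be dispensed with. The third is whether the bound for networks extends to general service-time distributions, where our estimates on the variation of the value function no longer apply.
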